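# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR THE LOCAL LINEAR CONDITIONAL HAZARD ESTIMATE WITH FUNCTIONAL ERGODIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassoudi, Belguerna, Daoudi and Laala stated a uniform almost complete rate for the local linear estimate of a conditional hazard function from functional ergodic data. We show by a counterexample that their hypotheses do not even imply uniform consistency. We then give a short, self-contained proof of the full rate under those hypotheses, read as specified in Section 3, and one supplementary condition. The condition is that their centring assumption holds for the averaged conditional law of the covariate, or that the small ball probability is doubling. It is automatic for independent observations.

AMS Mathematics Subject Classification: 62G05, 62G20.

*Key words and phrases:* conditional hazard function, local linear method, ergodic process, almost complete convergence.

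## 1. Introduction

Kernel estimation of the hazard function given a functional covariate was studied in [8]. The functional local linear method used here was introduced in [3], and was applied to the conditional density in [6] and to the conditional hazard in [12]. For strongly mixing data, [13] obtains rates under assumptions on joint small ball probabilities.

For ergodic data, martingale methods were developed in [11], and local linear estimates were considered in [1], [2] and recently [5]. The main result of Bassoudi, Belguerna, Daoudi and Laala [4, Theorem 4.1] is a uniform almost complete rate for the local linear hazard estimate in this setting.

**That theorem is false as stated, so we prove a corrected version with the same conclusion.** The argument in [4] treats sums containing the local linear weights as martingales, although each weight depends on the whole sample. It also takes its lower bound for the denominator from the independent case. We add one condition, (H6), which serves only to bound the denominator and cannot be dropped.

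The proof in [4] passes through three auxiliary theorems and eleven lemmas, and imports further lemmas. Ours uses four short lemmas, all proved here. Three choices account for the saving.

- We subtract the target before taking expectations. The part of the weights that depends on the whole sample then factors out, and no moment of a local linear weight is needed.
- We write the denominator as a sum of squares, which removes the kernel from it.
- We use one exponential bound, involving only first conditional moments, for the denominator, the distribution function and the density. No variance or covariance of a sum is computed.

These tools are classical. The centred error formula is standard in local polynomial fitting [7], and the factorization into single sums appears for functional data in [3]. The exponential bound is a simple case of Freedman's method [10]. The conditioning follows [11], the discretization follows [9], and the hazard identity is the one used in [8] and [4]. Our contribution is their arrangement into a short proof, together with Lemma 4.3 and the counterexample.

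Section 2 defines the estimate and Section 3 gives the assumptions. Section 4 contains the results and their proofs, and Section 5 the counterexample.

## 2. Model Formulation

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic process in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$, a neighbourhood $N_x$ of $x$ and a compact set $\mathcal S\subset\mathbb R$. Given $X_1=z$, the response $Y_1$ has distribution function $F^z$ and density $f^z$. The target is
$$h^x(y)=\frac{f^x(y)}{1-F^x(y)}.$$

Take a kernel $K$, a distribution function $H=H^{(0)}$ with density $H^{(1)}$, bandwidths $h_K,h_H>0$ depending on $n$, and a real function $\rho$ on $\mathcal F^2$. Sums over observations run from $1$ to $n$. Put
$$K_i=K\big(d(x,X_i)/h_K\big),\qquad \rho_i=\rho(X_i,x),\qquad \Gamma_i=\sum_j\rho_j^2K_j-\rho_i\sum_j\rho_jK_j .$$
To treat both functions at once, write $g_0^z=F^z$ and $g_1^z=f^z$. For $k=0,1$, the local linear estimate of $g_k^x$ is
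$$\widehat g_k(y)=\frac{\sum_i\Gamma_iK_iG_{k,i}(y)}{\sum_i\Gamma_iK_i},\qquad G_{k,i}(y)=h_H^{-k}H^{(k)}\Big(\frac{y-Y_i}{h_H}\Big).\tag{1}$$
With $\widehat F^x=\widehat g_0$ and $\widehat f^x=\widehat g_1$, the hazard estimate is
$$\widehat h^x(y)=\frac{\widehat f^x(y)}{1-\widehat F^x(y)}.\tag{2}$$
A ratio with zero denominator is set to $0$.

## 3. Assumptions and Notations

Let $\mathfrak F_i=\sigma((X_j,Y_j):j\le i)$, $\mathfrak G_i=\sigma(\mathfrak F_i,X_{i+1})$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathfrak F_i)$. Let $P$ be the law of $X_1$, and let $P_n$ be the averaged conditional law, defined by
$$\int\psi\,dP_n=\frac1n\sum_i\mathbb E_{i-1}\psi(X_i).$$
Write $B(x,r)=\{z:d(x,z)\le r\}$, $\phi(r)=P(B(x,r))$ and $B=B(x,h_K)$. Under an integral, $\rho$ means $\rho(\cdot,x)$.

The positive constants $c,C$ may change from line to line and never depend on $n$, $i$ or $y$. A sequence of assertions holds *almost completely* (a.co.) if its failure probabilities are summable in $n$. Thus $Z_n=O(t_n)$ a.co. means that $|Z_n|\le Ct_n$ a.co. for some $C$, and $Z_n=o(t_n)$ a.co. means the same for every $C>0$.

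**(H1)** For every $r>0$:

- (i) $\phi(r)>0$;
- (ii) $\mathbb P(X_i\in B(x,r)\mid\mathfrak F_{i-1})\le\phi_i(r)$ a.s., with $\phi_i$ deterministic;
- (iii) $\sum_i\phi_i(r)/(n\phi(r))\to1$.

**(H2)** We have $\inf_{\mathcal S}(1-F^x)>0$, and for $k=0,1$, $z\in N_x$, $y\in\mathcal S$, $y'\in\mathbb R$,
$$|g_k^z(y')-g_k^x(y)|\le C\big(d(x,z)^{b_1}+|y-y'|^{b_2}\big),\qquad b_1,b_2>0.$$

**(H3)** $c\,d(x,z)\le|\rho(z,x)|\le C\,d(x,z)$ for all $z$.

**(H4)**

- (i) $c\,\mathbb I_{[-1,1]}\le K\le C\,\mathbb I_{[-1,1]}$;
- (ii) $H^{(1)}$ is bounded and Lipschitz, and $\int|t|^{b_2}H^{(1)}(t)\,dt<\infty$;
- (iii) $\mathbb E(G_{0,i}(y)\mid\mathfrak G_{i-1})=\mathbb E(G_{0,i}(y)\mid X_i)$ for all $y$.

**(H5)**

- (i) $\int_Bd(x,z)^2\,dP(z)\ge c\,h_K^2\phi(h_K)$ for large $n$;
- (ii) $h_K\int_B\rho\,dP=o\big(\int_B\rho^2\,dP\big)$;
- (iii) $h_K\to0$, $h_H\to0$ and $\log n/(nh_H\phi(h_K))\to0$.

These are the hypotheses of [4], with unneeded clauses omitted and with the following readings.

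1. In [4] one letter $H$ denotes both the distribution kernel and the density kernel, which taken literally gives $\widehat f^x=\widehat F^x/h_H$. The proofs of Lemmas 4.9 and 4.12 there use the second kernel as a Lipschitz density. This is our $H^{(1)}$.
2. The Hölder condition is printed for $y'\in\mathcal S$, but is applied at $y'=y-h_Ht$ for all real $t$. We state it as it is used.
3. The radii $h$ and $r$ in (H1)(iii) are identified. Balls are closed, to match the support of $K$.
4. Condition (H5)(i) is printed as
$$-\frac1{\phi(h_K)}\int_{-1}^1\phi(zh_K,h_K)\,(z^2K(z))'\,dz>c.$$
Put $U=d(x,X_1)/h_K$ and read $-\phi(zh_K,h_K)$ as the oriented mass $\mathbb P(z<U\le1)$. By Fubini's theorem the left side equals $\mathbb E(U^2K(U)\mid X_1\in B)-K(-1)$, so this condition implies ours.

The supplementary condition is the following.

**(H6)** At least one of these holds:

- (a) $h_K\int_B\rho\,dP_n=o\big(\int_B\rho^2\,dP\big)$ a.co.;
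- (b) $\phi(r/2)\ge c\,\phi(r)$ for all small $r$.

For independent observations $P_n=P$, so (a) is exactly (H5)(ii). Alternative (b) concerns only the marginal law, and holds whenever $\phi(r)\asymp r^\tau$ for some $\tau>0$.

Conditions (H1), (H5)(i)–(ii) and (H6) matter only through a property of the local moments
$$\mu_l=\frac1{\phi(h_K)}\int_B(\rho/h_K)^l\,dP_n,\qquad l=0,1,2.$$

**(M)** For some $c,C$, the event $A_n=\{\mu_0\le C,\ \mu_0\mu_2-\mu_1^2\ge c\}$ holds a.co.

## 4. Main results

**Theorem 4.1.** *Under (H1)–(H6),*
$$\sup_{y\in\mathcal S}|\widehat h^x(y)-h^x(y)|=O\big(h_K^{b_1}+h_H^{b_2}\big)+O\left(\sqrt{\frac{\log n}{nh_H\phi(h_K)}}\right)\quad a.co.\tag{3}$$
*More generally, (3) holds under (H2)–(H4), (H5)(iii) and (M).*

Throughout this section $n$ is large, and
$$m=n\phi(h_K),\qquad a_n=h_K^{b_1}+h_H^{b_2},\qquad r_k=a_n+\sqrt{\frac{\log n}{mh_H^k}}.$$
By (H5)(iii), $1/n\le h_H\le1$ and $1/n\le r_0\le r_1\to0$. Theorem 4.1 rests on the following rates for $\widehat F^x$ and $\widehat f^x$.

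**Theorem 4.2.** *Under either set of assumptions of Theorem 4.1, for $k=0,1$,*
$$\sup_{y\in\mathcal S}|\widehat g_k(y)-g_k^x(y)|=O(r_k)\quad a.co.$$

*Proof of Theorem 4.1.* By (H2), $h^x$ is bounded on $\mathcal S$. By (H2) and Theorem 4.2, $\inf_{\mathcal S}(1-\widehat F^x)\ge c$ a.co. Now apply Theorem 4.2 to the numerator of
$$\widehat h^x-h^x=\frac{(\widehat f^x-f^x)+h^x(\widehat F^x-F^x)}{1-\widehat F^x}.\qquad\square$$

For Theorem 4.2, put $I_i=\mathbb I_B(X_i)$, $u_i=\rho_i/h_K$ and
$$S_l=\sum_iK_iu_i^l,\qquad T_l=\sum_iI_iu_i^l,\qquad D=S_0S_2-S_1^2,$$
$$R_{k,l}(y)=\sum_iK_iu_i^l\big(G_{k,i}(y)-g_k^x(y)\big).$$
By (H3) and (H4)(i),
$$cI_i\le K_i\le CI_i,\qquad I_i|u_i|\le C.\tag{4}$$
Since $\Gamma_i=h_K^2(S_2-S_1u_i)$, we have $\sum_i\Gamma_iK_i=h_K^2D$. Hence, when $D>0$,
$$\widehat g_k(y)-g_k^x(y)=\frac{S_2R_{k,0}(y)-S_1R_{k,1}(y)}{D}.\tag{5}$$
Each of $S_l$, $T_l$ and $R_{k,l}(y)$ is a sum of adapted terms. We use three intermediate lemmas.

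**Lemma 4.3.** *Assumptions (H1), (H3), (H5) and (H6) imply (M).*

**Lemma 4.4.** *Under (H3), (H4)(i), (H5)(iii) and (M), we have $T_0\le Cm$ and $D\ge cm^2$ a.co.*

**Lemma 4.5.** *Under (H2)–(H4), (H5)(iii) and (M), for $k,l\in\{0,1\}$,*
$$\sup_{y\in\mathcal S}|R_{k,l}(y)|=O(mr_k)\quad a.co.$$

*Proof of Theorem 4.2.* By Lemma 4.3 we may assume (M). By (4), $|S_1|+|S_2|\le CT_0$. Insert Lemmas 4.4 and 4.5 in (5). $\square$

One technical lemma is needed.

**Lemma 4.6.** *Let $\xi_i$ be $\mathfrak F_i$-measurable with $|\xi_i|\le L$, and let $v\ge4\log n$. Put $Z=\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)$ and $Q=\sum_i\mathbb E_{i-1}|\xi_i|$. Then*
$$\mathbb P\big(|Z|>5L\sqrt{v\log n},\ Q\le Lv\big)\le2n^{-6}.$$

*Proof.* By scaling, take $L=1$. For $|\lambda|\le1$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives
$$\mathbb E_{i-1}e^{\lambda\xi_i}\le\exp\big(\lambda\mathbb E_{i-1}\xi_i+\lambda^2\mathbb E_{i-1}|\xi_i|\big).$$
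Successive conditioning yields $\mathbb Ee^{\lambda Z-\lambda^2Q}\le1$. On the stated event, $\lambda Z-\lambda^2Q\ge6\log n$ for one of the two values $\lambda=\pm2\sqrt{\log n/v}$. Apply Markov's inequality to each. $\square$

*Proof of Lemma 4.3.* Fix $r>0$ and let $s_i$ be the essential supremum of $p_i=\mathbb P(X_i\in B(x,r)\mid\mathfrak F_{i-1})$. By stationarity, $p_i$ has the same law as the conditional expectation of $p_{i+1}$ given $(X_j,Y_j)_{2\le j\le i}$. Thus $s_i\le s_{i+1}$, and so $s_i\le\phi_j(r)$ for all $j\ge i$. Averaging over $j$ and using (H1)(iii), we get $s_i\le\phi(r)=\mathbb Ep_i$. Hence $p_i=\phi(r)$ a.s.

So $d(x,\cdot)$ has almost surely the same law under $P_n$ as under $P$. In particular $\mu_0=1$, and $\mu_2\ge c$ by (H3) and (H5)(i).

Under (H6)(a), the bound $\int_B\rho^2dP\le Ch_K^2\phi(h_K)$ gives $\mu_1=o(1)$ a.co., and (M) follows.

Under (H6)(b), write $u=\rho/h_K$. By (H5)(i), for a small fixed $\alpha>0$ the shell $B\setminus B(x,\alpha h_K)$ has mass at least $c\phi(h_K)$. By (H3), there are fixed $\eta>0$ and $\varepsilon\in(0,\alpha)$ such that $|u|\ge3\eta$ on this shell and $|u|\le\eta$ on $B(x,\varepsilon h_K)$. By (b), this ball also has mass at least $c\phi(h_K)$. Whatever the value of $\mu_1$, we have $|u-\mu_1|\ge\eta$ throughout one of the two sets. Therefore
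$$\mu_2-\mu_1^2=\frac1{\phi(h_K)}\int_B(u-\mu_1)^2\,dP_n\ge c\eta^2.\qquad\square$$

*Proof of Lemma 4.4.* For $l=0,1,2$, take $\xi_i=I_iu_i^l$, so that $\sum_i\mathbb E_{i-1}\xi_i=m\mu_l$. On $A_n$, (4) gives $m|\mu_l|\le Q\le Cm$. Lemma 4.6 with $v=m$ shows that $T_l/m-\mu_l=o(1)$ a.co. By (M), it follows that $T_0\le Cm$ and $T_0T_2-T_1^2\ge cm^2$ a.co. Finally, Lagrange's identity and (4) give
$$D=\sum_{i<j}K_iK_j(u_i-u_j)^2\ge c\sum_{i<j}I_iI_j(u_i-u_j)^2=c\,(T_0T_2-T_1^2).\qquad\square$$

*Proof of Lemma 4.5.* Differentiating (H4)(iii) in $y$, by bounded convergence, gives the same identity for $G_{1,i}$. Hence, for $k=0,1$,
$$\mathbb E(G_{k,i}(y)\mid\mathfrak G_{i-1})=\int H^{(1)}(t)\,g_k^{X_i}(y-h_Ht)\,dt.$$
Fix $y\in\mathcal S$. On $\{X_i\in B\}$, this integral differs from $g_k^x(y)$ by at most $Ca_n$, by (H2) and (H4)(ii). In particular it is at most $C$. Take
$$\xi_i=h_H^kK_iu_i^l\big(G_{k,i}(y)-g_k^x(y)\big),$$
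so that $|\xi_i|\le C$. Since $K_iu_i^l$ is $\mathfrak G_{i-1}$-measurable and $G_{k,i}\ge0$, conditioning first on $\mathfrak G_{i-1}$ gives
$$|\mathbb E_{i-1}\xi_i|\le Ch_H^ka_n\,\mathbb E_{i-1}I_i,\qquad \mathbb E_{i-1}|\xi_i|\le Ch_H^k\,\mathbb E_{i-1}I_i.$$
On $A_n$ we have $\sum_i\mathbb E_{i-1}I_i\le Cm$. As $\sum_i\xi_i=h_H^kR_{k,l}(y)$, Lemma 4.6 with $v=mh_H^k$ yields
$$\mathbb P\big(A_n,\ |R_{k,l}(y)|>Cmr_k\big)\le2n^{-6}.$$

Choose an $n^{-3}$-net in $\mathcal S$ with $O(n^3)$ points. By the union bound and (M), $|R_{k,l}|\le Cmr_k$ on the whole net, a.co. If $y,y'\in\mathcal S$ and $|y-y'|\le n^{-3}$, then (H2), (H4)(ii) and $h_H\ge1/n$ give
$$|R_{k,l}(y)-R_{k,l}(y')|\le CT_0\big(h_H^{-2}n^{-3}+n^{-3b_2}\big)\le CT_0r_k.$$
Since $T_0\le Cm$ a.co., the lemma follows. $\square$

This completes the proof of Theorem 4.1.

**Remark 4.1.** Condition (H6) was used only to bound $D$ from below. Under (H1)–(H5) alone, the same proof shows that for every $c>0$ there is $C$ such that
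$$\sum_n\mathbb P\Big(D\ge cm^2,\ \sup_{\mathcal S}|\widehat h^x-h^x|>Cr_1\Big)<\infty.$$

**Remark 4.2.** The proof of Lemma 4.3 shows that (H1) forces $d(x,X_i)$ to be independent of the past. Condition (M) has no such restriction. For example, suppose that $cP\le P_n\le CP$ on $N_x$, as for a Markov chain whose transition density with respect to its stationary law lies between two positive constants. Then (M) follows from (H3) and (H5), because
$$\mu_0\mu_2-\mu_1^2=\frac1{2h_K^2\phi(h_K)^2}\iint_{B\times B}\big(\rho(z,x)-\rho(z',x)\big)^2\,dP_n(z)\,dP_n(z')$$
is monotone in $P_n$, and is bounded below when $P_n$ is replaced by $P$.

## 5. A Counterexample

Local linear weights are known to be unstable when the design points cluster [14]. We show that (H1)–(H5) allow such clustering along a whole sequence of sample sizes.

**Proposition 5.1.** *There are a stationary ergodic process, kernels and bandwidths satisfying (H1)–(H5), and integers $n_j\to\infty$, such that along $n=n_j$,*
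$$\liminf_{j\to\infty}\ \mathbb P\Big(\sup_{y\in\mathcal S}|\widehat h^x(y)-h^x(y)|=\infty\Big)\ge\frac14.$$

*Proof. Construction.* Take $\mathcal F=\mathbb R$ with its usual distance, $x=0$, $\rho(z,z')=z-z'$ and $\mathcal S=[-2,0]$. Let $K(t)=(2+t)\mathbb I_{[-1,1]}(t)$ and $H^{(1)}(t)=(1-|t|)_+$. Put $n_j=2^{4^j}$ for $j\ge1$, so that $n_{j+1}=n_j^4$. Take the following mutually independent sequences:

- $J_i$, i.i.d., with $\mathbb P(J_i=j)=\kappa n_j^{-1/2}$ for a normalizing constant $\kappa$;
- $V_i$, i.i.d., uniform on $(0,1)$;
- $Y_i$, i.i.d., with density $(1-|y|)_+$;
- for each $j$, a stationary Markov chain $(\sigma_{j,i})_i$ on $\{-1,1\}$ that changes sign with probability $n_j^{-2}$ at each step.

Set
$$X_i=\sigma_{J_i,i}\,2^{-J_i}\big(1-V_i/n_{J_i}\big).$$
A countable product of independent mixing processes is mixing, in the sense of ergodic theory. Its factor $(X_i,Y_i)$ is therefore stationary and ergodic. Choose $h_H=1/\log n$, and $h_K=2^{-j}$ for $n_j\le n<n_{j+1}$.

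*The hypotheses.* Since $|X_i|$ is independent of $\mathfrak F_{i-1}$, (H1) holds with $\phi_i=\phi$. Since $Y_i$ is independent of $\mathfrak G_{i-1}$, (H2) and (H4) hold with $b_1=b_2=1$. Condition (H3) is immediate.

We have $X_i\in B$ exactly when $J_i\ge j$. Thus $\phi(h_K)\ge\kappa n^{-1/2}$, which gives (H5)(iii). Symmetry gives $\int_B\rho\,dP=0$, hence (H5)(ii). Given $X_1\in B$, the ratio $|X_1|/h_K$ tends to $1$ in probability, which gives (H5)(i).

The integral form of (H5)(i) also holds, because its left side tends to $K(1)-K(-1)=2$. For the opposite orientation convention, replace $2+t$ by $2-t$. The omitted clauses of [4] hold as well: the conditional ball probabilities are positive and tend to $0$ with the radius, $H^{(1)}$ is square integrable, and $n^\lambda h_H\to\infty$ for every $\lambda>0$.

*A large weight.* Let $n=n_j$. Let $\Omega_j$ be the event that, among $i\le n$, at least two $J_i$ equal $j$, none exceeds $j$, and $\sigma_{j,i}$ is constant. The number of $J_i$ equal to $j$ is binomial with mean $\kappa\sqrt n$, and each of the other two requirements fails with probability $O(1/n)$. Hence $\mathbb P(\Omega_j)\to1$.

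On $\Omega_j$ the ball almost surely contains two distinct observations, so $D>0$. The weights $w_i=K_i(S_2-S_1u_i)/D$ satisfy
$$\sum_iw_i=1,\qquad\sum_iw_iX_i=0.$$
Every observation in the ball equals $\sigma h_K(1-V_i/n)$, with a common sign $\sigma$. Therefore $\sum_iw_iV_i=n$, and $|w_p|\ge1$ for some $p$.

*A pole of the estimate.* The variables $\varepsilon_i=H(-Y_i/h_H)-\frac12$ are i.i.d., symmetric and independent of the sequences defining the covariates. Each of the values $\pm\frac12$ has probability at least $\frac12-h_H$. Condition on those sequences, on $\Omega_j$. The events
$$w_p\varepsilon_p\ge\tfrac12\qquad\text{and}\qquad\sum_{i\ne p}w_i\varepsilon_i\ge0$$
are then independent, with probabilities at least $\frac12-h_H$ and $\frac12$. So, with probability at least $\frac14-o(1)$,
$$\widehat F^x(0)=\tfrac12+\sum_iw_i\varepsilon_i\ge1.$$

But $\widehat F^x(-2)=0$, and $\widehat F^x$ has the continuous derivative $\widehat f^x$. Let $y_0\in(-2,0]$ be the first point where $\widehat F^x$ equals $1$. Then
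$$\int_{-2}^y\widehat h^x(t)\,dt=-\log\big(1-\widehat F^x(y)\big)\to\infty\qquad\text{as }y\uparrow y_0.$$
Thus $\widehat h^x$ is unbounded on $[-2,y_0)$, whereas $h^x\le2$ on $\mathcal S$. $\square$

On the same event $\widehat F^x/(h_H(1-\widehat F^x))$ is also unbounded. The example therefore applies equally to formula (3) of [4] taken literally.

## 6. Conclusion

The hypotheses of [4] do not keep the local linear denominator away from zero, and they do not imply the rate stated there. With (H6) added, or with (M) in place of the design assumptions, that rate holds in full. Its proof needs the identity (5), Lagrange's identity and one exponential bound, and gives the rates for the conditional distribution function and density at the same time.

## References

1. S. Ayad, A. Laksaci, S. Rahmani and R. Rouane, *On the local linear modelization of the conditional density for functional and ergodic data*, METRON **78** (2020), 237–254.
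2. S. Ayad, A. Laksaci, S. Rahmani and R. Rouane, *Local linear modelling of the conditional distribution function for functional ergodic data*, Math. Model. Anal. **27** (2022), 360–382.
3. J. Barrientos-Marin, F. Ferraty and P. Vieu, *Locally modelled regression and functional data*, J. Nonparametr. Stat. **22** (2010), 617–632.
4. M. Bassoudi, A. Belguerna, H. Daoudi and Z. Laala, *Asymptotic properties of the conditional hazard function estimate by the local linear method for functional ergodic data*, J. Appl. Math. & Informatics **41** (2023), 1341–1364.
5. M. Chaouch and A.A. Bouchentouf, *Conditional extreme market risk forecasting from intraday return curves*, arXiv:2611.38974, 2026.
6. J. Demongeot, A. Laksaci, F. Madani and M. Rachdi, *Functional data: local linear estimation of the conditional density and its application*, Statistics **47** (2013), 26–44.
7. J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman & Hall, 1996.
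8. F. Ferraty, A. Rabhi and P. Vieu, *Estimation non-paramétrique de la fonction de hasard avec variable explicative fonctionnelle*, Rev. Roumaine Math. Pures Appl. **53** (2008), 1–18.
9. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, 2006.
10. D.A. Freedman, *On tail probabilities for martingales*, Ann. Probab. **3** (1975), 100–118.
11. N. Laïb and D. Louani, *Rates of strong consistencies of the regression function estimator for functional stationary ergodic data*, J. Statist. Plann. Inference **141** (2011), 359–372.
12. I. Massim and B. Mechab, *Local linear estimation of the conditional hazard function*, International Journal of Statistics and Economics **17** (2016), 1–11.
13. D.H. Matsuoka and H. da Silva Torrent, *Strong consistency of the local linear estimator for a generalized regression function with dependent functional data*, arXiv:2603.04690, 2026.
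14. B. Seifert and T. Gasser, *Finite-sample variance of local polynomials: analysis and solutions*, J. Amer. Statist. Assoc. **91** (1996), 267–275.
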